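# A Short Convergence Proof for the Identification of High-Dimensional ARMA Models with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the recursive projection algorithm of Li, Wang, Guo and Zhao (2024) for ARMA models of arbitrary order observed through a fixed binary threshold. Their proof bounds the output error by the whole history of the parameter error, which leads to a recursion with unbounded memory. Here the comparison is reversed: the parameter error is bounded by finitely many output errors. A single telescoping sum then gives both mean square convergence and the rate $O(1/k)$. The proof is self-contained and recovers both of their theorems with the original constants. It also works under a weaker condition, which does not involve the level of excitation.

**Key words:** ARMA models, binary-valued observations, recursive projection algorithm, passivity, convergence rate.

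## 1 Introduction

A binary sensor reports only whether a signal exceeds a threshold. The identification of systems from such data was studied systematically by Wang et al. (2003), and the case of finite impulse response (FIR) models is by now well developed. Guo and Zhao (2013) introduced a recursive projection algorithm, for which Wang et al. (2021) obtained the mean square rate $O(1/k)$. More recently, Li et al. (2026) constructed an asymptotically efficient algorithm without projection. In these works the regressor is known to the estimator.

For autoregressive moving average (ARMA) models, the regressor contains unobserved outputs. Marelli et al. (2013) took a maximum likelihood approach, Yu et al. (2016) used adaptive quantizers, and Liu et al. (2025) treated Gaussian inputs by a reduction to FIR models. For a fixed threshold and bounded persistently exciting inputs, Wang et al. (2023) replaced the missing outputs by predictions. Li et al. (2024) extended that analysis to every autoregressive order. Theirs is the only proof for this algorithm in arbitrary order that we know of.

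That proof expands the output error in powers of a companion matrix and bounds its second moment by a double sum. It then decouples the two errors by Young's inequality with an optimized parameter and averages the recursion over windows. The result is a difference inequality with unbounded memory, which is handled by a separate lemma through a second-order difference equation.

The present paper gives a proof that needs none of these steps. Its contributions are the following.

i) Both the parameter error and the drift of the algorithm are compared with the scalar output error. These comparisons involve only finitely many delays, so the error dynamics never have to be solved.

ii) Fixed delays are negligible in a polynomially weighted sum. One such sum therefore proves convergence and gives the rate.

iii) Theorems 1 and 2 of Li et al. (2024) are obtained in full, under a strictly weaker condition.

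The ingredients have a long history. The error identities (8) and (9) below and the passivity argument based on them come from output-error identification (Landau, 1976; Ljung, 1977; see Johnson, 1984, for a survey). Wigren (1997) combined positive realness with sector bounds on an output nonlinearity. Passing from output error to parameter error by persistent excitation is classical (Anderson and Johnson, 1982). Weighted telescoping was used by Lacoste-Julien et al. (2012) for stochastic subgradient methods, and the resulting rates are of the type found by Chung (1954). What is added here is their combination for this algorithm, together with the observation that the condition of Li et al. (2024) already implies the passivity required.

Section 2 states the model and assumptions, and Section 3 recalls the algorithm. Section 4 proves the two theorems. Section 5 gives an example outside the earlier condition, and Section 6 concludes. Two elementary lemmas are proved in the Appendix.

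## 2 Problem formulation

The setting is that of Li et al. (2024). For $k\ge1$,

$$
y_k=A(z)y_{k-1}+B(z)u_k,\qquad s_k=I_{\{y_k+d_k\le C\}}. \tag{1}
$$

Here $z$ is the unit delay, $A(z)=a_1+\dots+a_pz^{p-1}$ with $a_p\ne0$, and $B(z)=b_1+\dots+b_qz^{q-1}$. The polynomials $1-zA(z)$ and $B(z)$ are coprime. The input is $u_k$, the noise is $d_k$, and the threshold $C$ is fixed. With

$$
\phi_k=[y_{k-1},\dots,y_{k-p},u_k,\dots,u_{k-q+1}]^T,\qquad \theta=[a_1,\dots,a_p,b_1,\dots,b_q]^T,
$$

we have $y_k=\phi_k^T\theta$. Only $u_k$ and $s_k$ are available for estimating $\theta$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

**Assumption 1.** For a given $h\in(0,1)$, every root of $1-zA(z)$ has modulus greater than $1/h$.

**Assumption 2.** $\theta$ lies in a convex compact set $\Theta$, every point of which satisfies the root condition of Assumption 1. Write $B=\max_{v\in\Theta}\|v\|$.

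**Assumption 3.** The $d_k$ are i.i.d. with mean zero. Their distribution function $F$ is known and has a continuous, positive density $f$.

**Assumption 4.** There are constants $M_u,\delta_1>0$ and an integer $m\ge1$ such that $|u_k|\le M_u$ and

$$
\frac1m\sum_{i=k}^{k+m-1}U_iU_i^T\ge\delta_1I_{p+q}\quad(k\ge1),\qquad U_i=[u_i,\dots,u_{i-p-q+1}]^T.
$$

Initial values are fixed constants. The input is deterministic, or else independent of the noise with Assumption 4 holding on every path.

**Remark 1.** We measure the size of the autoregressive part by

$$
c_i=\max_{v\in\Theta}|v_i|\quad(1\le i\le p),\qquad \alpha=c_1+\dots+c_p .
$$

Li et al. (2024) use instead the constants

$$
g(h)=\sum_{i=1}^p\binom pi^2h^{2i},\qquad M=\sqrt p\,\Big(1+\frac2\epsilon\Big)^{p-1},\qquad h_1=\rho(A)+\epsilon\|A\|,
$$

where $A$ is the companion matrix of $a_1,\dots,a_p$, $\rho(A)$ is its spectral radius, and $\epsilon>0$ is chosen so that $h_1<1$. Vieta's formulas give $c_i\le\binom pih^i$. By the Cauchy–Schwarz inequality and $M\ge\sqrt p$,

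$$
\alpha\le\sqrt{p\,g(h)}\le\frac{\sqrt{g(h)}\,M}{1-h_1}. \tag{2}
$$

No other property of $g(h)$, $M$ or $h_1$ will be used.

## 3 Identification algorithm

**Definition 1.** $\Pi_\Theta(x)$ denotes the point of $\Theta$ nearest to $x$.

Like every projection onto a closed convex set, $\Pi_\Theta$ is nonexpansive: $\|\Pi_\Theta(x)-\Pi_\Theta(x')\|\le\|x-x'\|$. For a step size $\gamma>0$, the algorithm of Li et al. (2024) is

$$
\begin{cases}
\hat\theta_k=\Pi_\Theta\Big\{\hat\theta_{k-1}+\dfrac\gamma k\,\varphi_k\big(F(C-\varphi_k^T\hat\theta_{k-1})-s_k\big)\Big\},\\[4pt]
\varphi_k=[\hat y_{k-1},\dots,\hat y_{k-p},u_k,\dots,u_{k-q+1}]^T,\\[2pt]
\hat y_k=\varphi_k^T\hat\theta_k .
\end{cases} \tag{3}
$$

The first $p$ entries of $\hat\theta_k$ are written $\hat a_1^k,\dots,\hat a_p^k$. We take $\hat\theta_0\in\Theta$. Any other choice affects only the term $k=1$ in the estimates below, and that term is absorbed by the constants.

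As in Li et al. (2024), the convergence conditions are expressed through constants $M_1,M_2$ satisfying

$$
\|\phi_k\|\le M_1,\qquad\|\varphi_k\|\le M_2\qquad(k\ge1). \tag{4}
$$

Let $f_m>0$ and $f_M$ be the minimum and maximum of $f$ on the interval

$$
J=[C-BM_1,C+BM_1]\cup[C-BM_2,C+BM_2].
$$

**Remark 2.** The bounds (4) are no extra restriction. The convergence conditions below can hold only if $\alpha<1$. In that case

$$
|\hat y_k|\le\alpha\max_{1\le i\le p}|\hat y_{k-i}|+\sqrt q\,BM_u .
$$

By induction, $|\hat y_k|$ never exceeds the larger of $\max_{1-p\le j\le0}|\hat y_j|$ and $\sqrt q\,BM_u/(1-\alpha)$. The same argument applies to $y_k$.

## 4 Properties of the identification algorithm

Write $e_k=\hat\theta_k-\theta$ for the parameter error and $\tilde y_k=\hat y_k-y_k$ for the output error. Both are uniformly bounded, by (4) and the compactness of $\Theta$. All constants implied by $O(\cdot)$ are deterministic and independent of time. Since $\Pi_\Theta$ is nonexpansive and $|F(\cdot)-s_k|\le1$,

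$$
\|e_k-e_{k-1}\|\le\gamma M_2/k. \tag{5}
$$

The first lemma is the standard transfer of excitation from the input to the regressor (see Chen and Guo, 1987).

**Lemma 1.** *Under Assumption 4, there are an integer $N\ge1$ and a constant $\delta>0$ such that*

$$
\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^T\ge\delta I_{p+q}\qquad(k\ge1). \tag{6}
$$

Appendix A contains a proof. From now on, $(N,\delta)$ is any pair satisfying (6), for instance the one used by Li et al. (2024).

The second lemma says that fixed delays do not matter in a weighted sum. Given $\eta>0$, put $S_n=\sum_{k=1}^nk^{\eta-2}$. For real sequences, write $x_k\preceq x_k'$ if there is a constant $K$ such that

$$
\sum_{k=1}^nk^{\eta-1}(x_k-x_k')\le KS_n\qquad\text{for all }n\ge1 .
$$

Write $x_k\simeq x_k'$ if this holds in both directions. The relation $\preceq$ is transitive and is preserved by addition and by multiplication by nonnegative constants. It holds whenever $x_k\le x_k'+O(1/k)$.

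**Lemma 2.** *If $\{x_k\}$ is bounded, then $x_{k+j}\simeq x_k$ for every fixed integer $j$.*

This is a summation by parts, carried out in Appendix B.

Finally, define

$$
\kappa_0=f_m\delta-\frac{f_M\sqrt{g(h)}\,M_2M}{1-h_1}(M_2+2M_1),\qquad
\kappa=\frac{(f_m-\alpha f_M)\,\delta}{(1+\alpha)^2}. \tag{7}
$$

The condition of Li et al. (2024) is $\kappa_0>0$.

**Theorem 1 (Convergence).** *Let Assumptions 1–4 hold. Then $\kappa\ge\kappa_0$. If $\kappa>0$, and in particular if $\kappa_0>0$, then for every $\gamma>0$ algorithm (3) satisfies*

$$
\lim_{k\to\infty}E\{e_k^Te_k\}=0 .
$$

**Proof.** The $(p+1)$-th diagonal entry of (6) gives $\delta\le\sup_{k\ge1}u_k^2$. Since $u_k$ is an entry of both $\phi_k$ and $\varphi_k$, we get $\delta\le\min(M_1,M_2)^2$, and hence $3\delta\le M_2(M_2+2M_1)$. Using $1-2\alpha\le(1+\alpha)^{-2}\le1$ and then (2),

$$
\kappa\ge\delta\big((1-2\alpha)f_m-\alpha f_M\big)\ge f_m\delta-3\delta\alpha f_M\ge\kappa_0 .
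$$

Now suppose $\kappa>0$, and take $\eta=2\gamma\kappa$ in the definition of $\preceq$. Since $\varphi_k-\phi_k=[\tilde y_{k-1},\dots,\tilde y_{k-p},0,\dots,0]^T$, expanding $\tilde y_k=\varphi_k^T\hat\theta_k-\phi_k^T\theta$ in two ways gives

$$
\varphi_k^Te_k=\tilde y_k-\sum_{i=1}^pa_i\,\tilde y_{k-i}, \tag{8}
$$

$$
\phi_k^Te_k=\tilde y_k-\sum_{i=1}^p\hat a_i^k\,\tilde y_{k-i}, \tag{9}
$$

where $|a_i|\le c_i$ and $|\hat a_i^k|\le c_i$. We work with the bounded sequences

$$
R_k=E\|e_k\|^2,\qquad Y_k=E\tilde y_k^2,\qquad P_k=E(\phi_k^Te_k)^2 .
$$

*Step 1: one iteration.* Put $\hat F_k=F(C-\varphi_k^T\hat\theta_{k-1})$. Since $\Pi_\Theta$ is nonexpansive and fixes $\theta$,

$$
\|e_k\|^2\le\|e_{k-1}\|^2+\frac{2\gamma}k\,\varphi_k^Te_{k-1}(\hat F_k-s_k)+\frac{\gamma^2M_2^2}{k^2}.
$$

Let $\mathcal F_{k-1}$ be generated by the input and $d_1,\dots,d_{k-1}$. Then $y_k$, $\varphi_k$ and $e_{k-1}$ are $\mathcal F_{k-1}$-measurable, and

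$$
E\{\hat F_k-s_k\mid\mathcal F_{k-1}\}=F(C-\varphi_k^T\hat\theta_{k-1})-F(C-y_k)=-\mu_k(\varphi_k^T\hat\theta_{k-1}-y_k).
$$

Here $\mu_k$ is the difference quotient of $F$ between two points of $J$, taken to be $f_m$ if they coincide. Thus $f_m\le\mu_k\le f_M$. Take expectations, and afterwards use (5) to replace $\hat\theta_{k-1}$ and $e_{k-1}$ by $\hat\theta_k$ and $e_k$ in the middle term. This gives

$$
R_k\le R_{k-1}-\frac{2\gamma}kD_k+O\Big(\frac1{k^2}\Big),\qquad D_k=E\{\mu_k\,\tilde y_k\,\varphi_k^Te_k\}. \tag{10}
$$

*Step 2: the drift $D_k$ dominates the output error.* By (8), the inequality $2|\tilde y_k\tilde y_{k-i}|\le\tilde y_k^2+\tilde y_{k-i}^2$, and Lemma 2,

$$
D_k\ge f_mY_k-\frac{f_M}2\sum_{i=1}^pc_i(Y_k+Y_{k-i})\simeq(f_m-\alpha f_M)Y_k. \tag{11}
$$

*Step 3: the output error dominates the parameter error.* By (6), (5) and Lemma 2,

$$
\delta R_{k-1}\le\frac1N\sum_{j=0}^{N-1}E(\phi_{k+j}^Te_{k-1})^2=\frac1N\sum_{j=0}^{N-1}P_{k+j}+O\Big(\frac1k\Big)\simeq P_k. \tag{12}
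$$

By (9), the Cauchy–Schwarz inequality with weights $1,c_1,\dots,c_p$, and Lemma 2,

$$
P_k\le(1+\alpha)\Big(Y_k+\sum_{i=1}^pc_iY_{k-i}\Big)\simeq(1+\alpha)^2Y_k. \tag{13}
$$

*Step 4: telescoping.* Since $f_m-\alpha f_M>0$, relations (11)–(13) combine to give $\kappa R_{k-1}\preceq D_k$. Multiply (10) by $k^\eta$, and use $k^\eta-(k-1)^\eta=\eta k^{\eta-1}+O(k^{\eta-2})$ with $\eta=2\gamma\kappa$. We obtain

$$
k^\eta R_k-(k-1)^\eta R_{k-1}\le2\gamma k^{\eta-1}(\kappa R_{k-1}-D_k)+O(k^{\eta-2}).
$$

Summing over $k=1,\dots,n$ and using $\kappa R_{k-1}\preceq D_k$ yields

$$
R_n=O\Big(n^{-\eta}\sum_{k=1}^nk^{\eta-2}\Big). \tag{14}
$$

The right-hand side tends to zero for every $\eta>0$. ∎

**Remark 3.** The condition $\kappa>0$ says simply that $\alpha<f_m/f_M$, so it does not depend on $\delta$. By the first display of the proof, $\kappa_0>0$ forces $\alpha<f_m/(3f_M)$. This is why the crude estimate (11) is enough to recover the earlier theorem.

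**Theorem 2 (Convergence rate).** *Let Assumptions 1–4 hold, let $\kappa>0$, and put $\eta=2\gamma\kappa$. Then*

$$
E\{e_k^Te_k\}=\begin{cases}O(k^{-\eta}),&0<\eta<1,\\ O(\ln k/k),&\eta=1,\\ O(1/k),&\eta>1.\end{cases}
$$

*In particular, if $\kappa_0>0$ and $\gamma>1/(2\kappa_0)$, then $E\{e_k^Te_k\}=O(1/k)$.*

**Proof.** In the three cases, the sum in (14) is $O(1)$, $O(\ln n)$ and $O(n^{\eta-1})$, respectively. Under the hypotheses of the last assertion, $\eta\ge2\gamma\kappa_0>1$. ∎

**Remark 4.** The assertions for $\kappa_0>0$ are Theorems 1 and 2 of Li et al. (2024). Positivity of $\kappa_0$ is implicit in their Theorem 2, whose proof requires $2\gamma\kappa_0>1$. Setting $\alpha=0$ in $\eta>1$ gives $\gamma>1/(2f_m\delta)$, the FIR condition of Wang et al. (2021).

## 5 Numerical example

A direct calculation shows that $\kappa>0$ is strictly weaker than $\kappa_0>0$. Take

$$
y_k=ay_{k-1}+bu_k,\qquad C=0,\qquad\Theta=[-0.4,0.4]\times[0.2,0.6],
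$$

with $[a,b]^T\in\Theta$, $a\neq0$ and $y_0=\hat y_0=0$. Let the noise be centered Gaussian with variance $2$, and let the input satisfy Assumption 4 with $M_u=1$.

Here $\alpha=0.4$, and induction gives $|y_k|\le1$ and $|\hat y_k|\le1$. We may therefore take $M_1=M_2=\sqrt2$. Since $B^2=0.52$,

$$
f_M/f_m=e^{B^2M_2^2/4}=e^{0.26}<1.3,\qquad\alpha f_M/f_m<0.52<1 .
$$

Theorem 1 thus gives mean square convergence for every $\gamma>0$ and every such input, however weak its excitation. On the other hand, $\alpha>1/3$, so by Remark 3 no admissible choice of constants makes $\kappa_0$ positive.

## 6 Conclusions

The convergence theorem and the $O(1/k)$ rate of Li et al. (2024) follow from two finite identities for the output error and one weighted telescoping sum. The same argument shows that $\alpha<f_m/f_M$ suffices for convergence, with the level of excitation affecting only the bound on the rate. We do not claim that this condition is necessary. Replacing the termwise estimate (11) by a frequency-domain one, in the spirit of Wigren (1997), may weaken it further.

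## Appendix

### A Proof of Lemma 1

Put $G(z)=1-zA(z)$, so that $G(z)y_i=B(z)u_i$ for $i\ge1$. For $x\in\mathbb R^{p+q}$, let

$$
X_1(z)=\sum_{l=1}^px_lz^{l-1},\qquad X_2(z)=\sum_{l=1}^qx_{p+l}z^{l-1}.
$$

Then $x^T\phi_i=zX_1(z)y_i+X_2(z)u_i$. Hence, for $i>p$,

$$
G(z)(x^T\phi_i)=\big(zX_1(z)B(z)+X_2(z)G(z)\big)u_i=(Tx)^TU_i ,
$$

where $Tx\in\mathbb R^{p+q}$ lists the coefficients of the polynomial in parentheses, whose degree is at most $p+q-1$.

The linear map $T$ is injective. Indeed, $G(z)$ has degree $p$ and is coprime to $zB(z)$. If $Tx=0$, then $G$ divides $X_1$, which forces $X_1=0$ and then $X_2=0$. So there is $\sigma>0$ with $\|Tx\|\ge\sigma\|x\|$ for all $x$.

Take $N=p+m$. Assumption 4 and the triangle inequality in $\mathbb R^m$ give

$$
m\delta_1\sigma^2\|x\|^2\le\sum_{i=k+p}^{k+N-1}\big(G(z)(x^T\phi_i)\big)^2\le\Big(1+\sum_{l=1}^p|a_l|\Big)^2\sum_{i=k}^{k+N-1}(x^T\phi_i)^2 .
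$$

This is (6) with $\delta=m\delta_1\sigma^2\big/\big(N(1+\sum_l|a_l|)^2\big)$. ∎

### B Proof of Lemma 2

By transitivity, it suffices to show that $x_k\simeq x_{k-1}$ for every bounded sequence. Let $w_0=0$ and $w_k=k^{\eta-1}$ for $k\ge1$. Then $|w_k-w_{k-1}|=O(k^{\eta-2})$, and therefore $w_n\le\sum_{k=1}^n|w_k-w_{k-1}|=O(S_n)$. Summation by parts gives

$$
\sum_{k=1}^nw_k(x_k-x_{k-1})=w_nx_n-\sum_{k=1}^n(w_k-w_{k-1})x_{k-1}=O(S_n),
$$

as required. ∎
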